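# On Region Merging: Fast Sorting Is Sound without an Oracle Order, under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen and Nock segment an image by sorting pairs of adjacent pixels by color difference and applying a statistical merging test in that order. Their guarantee concerns a different order, which requires knowing the true objects. We prove a guarantee for the sorted order itself, with ties broken at random and a large enough constant in the test. The noise is i.i.d., symmetric, supported on a finite interval of integers, and satisfies an explicit spectral condition. The condition always holds with five or more channels, and we verify it for binomial and geometric families of RGB noise. For any fixed positive separation between colors, in an image with $n$ pixels and total boundary length $L$, all but $Ln^{o(1)}$ pixels end in a region whose average tends to their true color. For $L\asymp\sqrt n$ this is optimal up to the factor $n^{o(1)}$. If the test radius has a vanishing floor, the occlusion pass of the same authors also recovers the color classes. With a uniformly random order, the same results hold for arbitrary bounded independent noise.

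## 1. Introduction

A greedy region merging algorithm consists of a predicate and an order in which to apply it. Nielsen and Nock [1], following Nock [2], asked how the two interact. They bounded the segmentation error under an ordering invariant: all tests inside two objects precede any test between them. The algorithm they run, PSIS, replaces this unavailable order by a sort on pixel differences, a step that they support by experiments. It later became Statistical Region Merging [3].

Sorting does not approximate the invariant when the noise exceeds the contrast. Tests between objects then occur from the start, and they succeed, because the predicate accepts every merge with a small region. Mixed regions form all along the boundaries. Their averages can drift, so that they absorb large parts of one object and later join another. The question is whether this contamination spreads.

We show that it stays small, for symmetric i.i.d. noise satisfying condition (N) below and with random tie-breaking. With the predicate of [1] and a small enough confidence parameter, only $Ln^{o(1)}$ pixels receive a wrong color. For boundaries of length $O(\sqrt n)$, the error measure of [1] is then $n^{-1/2+o(1)}$. This is the exponent that [1] obtains with the oracle.

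The reason is a phase transition. The edges already tested form a percolation process, and large clusters meet only near its critical time. During that short window, contamination grows by at most an arbitrarily small power of $n$. A second difficulty is that the order and the tests use the same noise, so region averages are not averages of independent variables. We recover independence by flipping signs of the noise without changing the relevant part of the order.

Near-optimal error bounds are known for other estimators, including graph cuts [4] and, for rectangular pieces, dyadic trees [5]. Those bounds lose only logarithms. Our subject is the sort-and-merge algorithm itself. Sorted merging is also the basis of [6], which has a statistical interpretation in [7]. We know of no earlier recovery guarantee for the sorted order at a contrast below the noise level.

Several tools are borrowed. The sign flips adapt cluster algorithms [8, 9]. Lemma 1 is a greedy lattice animal bound [10]. The chain counting in Lemma 7 is familiar from random greedy algorithms [11]. The proof of the auxiliary Theorem 3 follows [12], and the idea of [13] that sharp thresholds can replace positive association. See [14] for a related half-plane result.

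Section 2 gives the model and Section 3 treats the predicate. Section 4 states and proves the main theorem. Section 5 verifies (N) and establishes the phase transition. Section 6 treats occlusions and general noise.

## 2. Image Generation Model

The image $I$ is an $N\times N$ grid with 4-adjacency, and $n=N^2$. There are $d$ channels, and $\|\cdot\|$ is the maximum norm on $\mathbb R^d$. The scene gives each pixel $p$ a color $\theta_p\in\mathbb R^d$. Any two colors of the scene are equal or at distance at least $\Delta>0$. We observe
$$Y_p=\theta_p+\xi_p .$$
The coordinates $\xi_p^a$ are i.i.d. with a symmetric law $\nu$ whose support is $\{-M,\dots,M\}$, where $M\ge1$. Let $g$ bound all $\|Y_p-\theta_q\|$ and all $\|\theta_p-\theta_q\|$. The parameters $\nu,d,\Delta,g$ are fixed. The scene, including the number and shapes of its objects, may vary with $n$.

An edge $pq$ is a *boundary edge* if $\theta_p\ne\theta_q$, and *interior* otherwise. Let $L$ be one plus the number of boundary edges. For $R\subset I$, write $\overline R$ and $\bar\theta_R$ for the averages of $Y$ and $\theta$ on $R$, and put $\xi(R)=\sum_{p\in R}\xi_p$. If $R(p)$ is the current region of $p$, set
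$$\mathrm{Err}=\frac1n\sum_p\|\theta_p-\bar\theta_{R(p)}\|,\qquad \mathrm{err}(p)=\|\overline{R(p)}-\theta_p\| .$$
The first quantity is the error measure of [1]. It vanishes on the partition into single pixels, which is why we also bound the second.

For an integer $j\ge0$, let $\lambda_j$ and $\chi_j$ be the operator norms on $L^2(\nu)$ of the kernels
$$\mathbf 1\{|x-y|\le j\}\qquad\text{and}\qquad \mathbf 1\{\,\big||x|-|y|\big|\le j<|x|+|y|\,\}.$$
We assume
$$\rho:=\max_j\ \chi_j\lambda_j^{d-1}<1/2.68. \tag{N}$$
This is a finite eigenvalue condition, and it does not involve the contrast $\Delta$.

"With high probability" (w.h.p.) means with probability tending to 1, uniformly over scenes. The letters $C,c$ denote positive constants, and "polylog" denotes a quantity bounded by a fixed power of $\log n$.

## 3. Merging Predicate

Two regions are merged when
$$\|\overline R-\overline{R'}\|\le b(R)+b(R').$$
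We allow any radius $b$, depending on the size of the region, such that
$$\frac{\tau}{\sqrt{|R|}}\le b(R)\le\frac{A'\tau}{\sqrt{|R|}}+\beta_n,\qquad \tau=\sqrt{A\log n}, \tag{1}$$
where $A,A'$ are constants and $\beta_n\to0$. The radius of [1, eq. (4)] with confidence parameter $\delta'=n^{-a}$ satisfies (1), with $\beta_n=0$ and $A$ proportional to $a$.

PSIS starts from single pixels and tests each edge $pq$ once, in increasing order of $\|Y_p-Y_q\|$. We break ties with independent uniform variables $U_e\in[0,1]$.

Extend $\xi$ and $U$ to $\mathbb Z^2$. For every edge $e=pq$, put
$$w_e=\|\xi_p-\xi_q\|,\qquad T_e=w_e+U_e,\qquad G_t=\{e:T_e\le t\}.$$
An interior edge is tested at *time* $T_e$. Boundary edges are inserted where the sort places them; we use nothing about those positions. Unless stated otherwise, clusters of $G_t$ are taken inside $I$.

A union bound over all connected regions cannot justify a radius tending to zero, since their number is exponential in their size. The following theorem is what we use instead.

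**Theorem 1.** *Under (N) there is $C_0=C_0(\nu,d)$ such that, w.h.p., every cluster $S$ of every $G_t$ satisfies $\|\xi(S)\|\le C_0\sqrt{|S|\log n}$.*

The proof takes three lemmas.

**Lemma 1.** *Let $X(B)$ be a random increasing function of $B\subset I$ with $\mathbb E e^{X(B)}\le e^{x|B|}$ for all $B$, where $0<x\le1$. With probability at least $1-n^{-9}$, every connected $S$ satisfies $X(S)\le C(\sqrt x\,|S|+\log n)$, with $C$ absolute.*

*Proof.* Tile $I$ by squares of side $\ell=\lceil x^{-1/2}\rceil$. A walk of length at most $2|S|$ covers $S$, so $S$ meets a connected family of $r\le 8|S|/\ell+4$ squares. There are at most $n16^r$ connected families of $r$ squares. The union $B$ of such a family has $x|B|\le4r$, so $X(B)>8r+10\log n$ has probability at most $e^{-4r}n^{-10}$. Sum over families and over $r$. □

In particular, for a fixed set $V\subset[0,1]$ of measure $x$, with probability at least $1-n^{-9}$,
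$$\#\{e\text{ touching }S:\ U_e\in V\}\le C(\sqrt x\,|S|+\log n)\quad\text{for all connected }S. \tag{2}$$
To see this, apply the lemma to one seventh of the count. By dyadic rounding, (2) holds w.h.p. for all $V=(1-x,1]$ with $x\ge n^{-3}$ simultaneously.

A bond percolation has *exponential decay* if the probability that a given vertex is connected to distance $r$ is at most $Ce^{-cr}$.

**Lemma 2.** *Consider a percolation on $\mathbb Z^2$ with finite dependence range and exponential decay. W.h.p., for all $k\ge1$ and all connected $S\subset I$, the clusters with at least $k$ vertices that come within distance 2 of $S$ have total size at most $C(e^{-ck}|S|+\log n)$. The constants depend only on the range and the decay constants. In particular, all clusters near $I$ have size $O(\log n)$.*

*Proof.* Tile the plane by $r\times r$ squares. Mark a square if one of its vertices is connected to distance $r$. For large fixed $r$, the marks are dominated by independent marks of arbitrarily small density $\pi$ [15]. A cluster with more than $(2r+1)^2$ vertices lies in a connected family of marked squares.

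For independent marks, let $X$ be the total number of squares in those marked components that have at least $m$ squares and meet $s$ given squares. Distinct components are disjoint, so
$$\mathbb Ee^X\le\Big(1+\sum_{i\ge m}(16e\pi)^i\Big)^s .$$
For $k$ above a constant $k_*$, Lemma 1 therefore applies with $x=e^{-ck}$. Clusters smaller than $k_*$ contribute $O(|S|)$. Take a union bound over $k\le n$. The case $k=1$, $|S|=1$ gives the last assertion, which also settles $k>n$. □

**Lemma 3.** *Under (N) there are $\varepsilon_0,C$, depending only on $\nu$ and $d$, with the following property. For each interval $J=[s,s']$ of length at most $\varepsilon_0$ and each channel $a$, there is a $\sigma$-field $\mathcal F$ such that:*

1. *The variables $U_e$, the graphs $G_t$ for $t\in J$, and a partition of $\mathbb Z^2$ into "locked clusters" are $\mathcal F$-measurable.*
2. *Given $\mathcal F$, the noise is determined up to independent uniform signs, one per locked cluster, which multiply channel $a$.*
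3. *On an event in $\mathcal F$ of high probability, the locked clusters near $I$ have size $O(\log n)$, and for all connected $S\subset I$ and $y\ge\log n$,*
$$\mathbb P\big(|\xi^a(S)|>C\sqrt{|S|y}\ \big|\ \mathcal F\big)\le2e^{-y}. \tag{3}$$

*Proof.* Condition on $U$, on the other channels, and on all $|\xi^a_p|$. The signs of channel $a$ are then independent and uniform, if we give dummy signs to zeros. Each $T_e$ has two possible values $T_e'\le T_e''$, according as the signs at its endpoints agree or differ.

Call $e$ *locked* if $T_e'<T_e''$ and $[T_e',T_e'']$ meets $J$. Obtain $\mathcal F$ by also revealing the product of the two signs on each locked edge. An unlocked edge either has a known time, or has both possible times on the same side of $J$. This proves 1 and 2, with the components of the locked edges as locked clusters.

Write $s=j+u$ with $j$ an integer and $0\le u<1$. If $e=pq$ is locked, then either $T_e'\le s<T_e''$, or $U_e$ lies in $J$ modulo 1. Given $\xi_p=x$ and $\xi_q=y$, this has probability at most
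$$u\,\kappa_j(x,y)+(1-u)\,\kappa_{j-1}(x,y)+\varepsilon_0,$$
where $\kappa_j=0$ for $j<0$ and otherwise
$$\kappa_j(x,y)=\mathbf 1\{\,\big||x^a|-|y^a|\big|\le j<|x^a|+|y^a|\,\}\prod_{a'\ne a}\mathbf 1\{|x^{a'}-y^{a'}|\le j\}.$$
The norm of $\kappa_j$ on $L^2(\nu^{\otimes d})$ is $\chi_j\lambda_j^{d-1}$. Hence a given self-avoiding path of length $m$ is locked with probability at most $(\rho+\varepsilon_0)^m$. There are $O(2.68^m)$ such paths from a vertex [16]. For small $\varepsilon_0$, the locked edges thus have exponential decay, uniformly in $J$.

Work on the event of Lemma 2 for the locked edges. For $0<v\le1$, use $\log\cosh z\le\min(z^2,|z|)$ and sum over the locked clusters $K$ that meet $S$:
$$\log\mathbb E\big[e^{v\xi^a(S)}\mid\mathcal F\big]\le M^2v^2\sum_K|K|\min(|K|,1/v)\le M^2v^2\sum_{k=1}^{\lceil1/v\rceil}\ \sum_{|K|\ge k}|K|\le C(v^2|S|+\log n).$$
For $y\le|S|$, Chernoff's bound with $v=\sqrt{y/|S|}$ gives (3). For $y>|S|$, use $|\xi^a(S)|\le M|S|$. □

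*Proof of Theorem 1.* Cover $[0,2M+1]$ by finitely many intervals of length $\varepsilon_0$. In each interval at most $2n$ distinct clusters occur, and they are $\mathcal F$-measurable. Apply (3) to each of them, in each channel, with $y=3\log n$. □

From now on $A\ge A_0:=64C_0^2$. Call a cluster *free* if it contains no endpoint of a boundary edge. Theorem 1 and induction on the tests give:

**(P)** *W.h.p., every free cluster $S$ of $G_t$ is a region at time $t$, and its pixels have $\mathrm{err}\le\tau/(8\sqrt{|S|})$.*

## 4. Algorithm and Analysis

**Theorem 2.** *Assume the model of Section 2, including (N). Run PSIS with random tie-breaking and a radius satisfying (1), with $A\ge A_0(\nu,d)$. For any fixed $\gamma,B>0$, the output satisfies the following w.h.p.*

* *(a) All but $Ln^\gamma$ pixels $p$ lie in a region of size at least $(\log n)^B$ and have $\mathrm{err}(p)\le(\log n)^{-B}$.*
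* *(b) $\mathrm{Err}\le Ln^{\gamma-1}$.*
* *(c) If also $b(R)\ge(\log n)^{-B}$ for all $R$, then at most $Ln^\gamma$ edges join distinct regions, and $\sum_p\mathrm{err}(p)^2\le Ln^\gamma$.*

For integer colors, (a) says that rounding the region averages recovers the scene exactly outside $Ln^{\gamma}$ pixels.

No method can do much better. Take two colors that differ by 1 in one channel. Give one to the top half and the other to the bottom half, and choose the colors in the middle row by fair coins. Then $L\le2N+1$. The two observation laws overlap, so any estimator misjudges $\Omega(N)$ pixels of that row in expectation.

The proof of Theorem 2 uses the following fact, proved in Section 5.2. A dual edge is open when the edge it crosses is not in $G_t$.

**Theorem 3.** *There is $t_c$ such that, on $\mathbb Z^2$, the graph $G_t$ has exponential decay for $t<t_c$, and its dual has exponential decay for $t>t_c$.*

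Assume $\gamma\le1$. Call a quantity *small* if it is at most $Ln^{C\gamma}$ with $C$ absolute. Since $\gamma$ is arbitrary, it suffices to prove bounds of this form. All statements below hold w.h.p. and for large $n$.

### 4.1. Measuring contamination

Write $|\cdot|_2$ for the Euclidean norm, and define
$$\Phi(R)=\sum_{p\in R}|\theta_p-\bar\theta_R|_2^2,\qquad \psi(p)=\frac{|\theta_p-\bar\theta_{R(p)}|_2^2}{|R(p)|^{\gamma}}.$$
For the current partition, put $\Phi=\sum_R\Phi(R)$ and $\Psi=\sum_p\psi(p)$. Then $\Psi\le\Phi\le n^\gamma\Psi$.

Choose a most frequent color in $R$, and call the other $m(R)$ pixels of $R$ *minority pixels*. At most one color is at distance less than $\Delta/2$ from $\bar\theta_R$. Hence
$$\tfrac14\Delta^2m(R)\le\Phi(R)\le dg^2m(R). \tag{4}$$

Given $Z\subset I$ and $\lambda\ge1$, call $R$ *$(Z,\lambda)$-tainted* if $|R\cap Z|\ge|R|/\lambda$. During a given stage of the run, let $Z^\lambda$ be the union of $Z$ and all tainted regions that occur. Any two regions of the run are nested or disjoint. Considering the maximal tainted ones gives
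$$|Z^\lambda|\le\lambda|Z|. \tag{5}$$

**Lemma 4.** *There is $\eta=\eta(\gamma,\Delta,g,d)>0$ such that:*

1. *Merging $R$ and $R'$ does not increase $\Psi$ if $\|\bar\theta_R-\bar\theta_{R'}\|\le\eta$.*
2. *If all of $R'$ has the color of a pixel $p\in R$, the merge increases $\Psi$ by at most $|R'|\psi(p)$.*
3. *During a stage, the merges that involve a $(Z,\lambda)$-tainted region increase $\Psi$ by at most $C\lambda|Z|\log n$ in total.*

*Proof.* Let $r=|R|$ and $r'=|R'|$. We have
$$\Phi(R\cup R')=\Phi(R)+\Phi(R')+\frac{rr'}{r+r'}\,|\bar\theta_R-\bar\theta_{R'}|_2^2 .$$
This gives 2.

For 1, suppose $r\ge r'$ and $\delta:=\|\bar\theta_R-\bar\theta_{R'}\|\le\eta\le\Delta/2$. Then
$$\delta\le g\,\big(m(R)/r+m(R')/r'\big).$$
If the most frequent colors agree, this is the triangle inequality. If they differ, the right side is at least $\Delta-\delta\ge\delta$. By (4),
$$\Phi(R\cup R')\le\Phi(R)(1+C\eta r'/r)+\Phi(R')(1+C\eta).$$
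Choose $\eta$ with $C\eta\le2^\gamma-1$. By concavity the first factor is at most $(1+r'/r)^\gamma$. The second is at most $(1+r/r')^\gamma$. Divide by $(r+r')^\gamma$.

For 3, the smaller region of each such merge lies in $Z^{2\lambda}$, and the increase is at most $dg^2$ times its size. A pixel belongs to the smaller region at most $\log_2n$ times. Apply (5). □

**Lemma 5.** *Consider a stage $[t_1,t_2]$. Let a set $Z$ and weights $h(e)\ge0$ be determined at time $t_1$, and let $\lambda$ be polylog. Suppose that w.h.p.:*

* *(i) Every merge of the stage involves a $(Z,\lambda)$-tainted region, or has $\|\bar\theta_R-\bar\theta_{R'}\|\le\eta$, or occurs at an interior edge $e$ where one of the two regions has a single color and at most $h(e)$ pixels.*
* *(ii) For all connected $S$ and all $x\in[n^{-3},1]$,*
$$\sum_{e\text{ touching }S,\ U_e>1-x}h(e)\le\Big(\alpha\sqrt x+\frac1{\log n}\Big)|S|+\mathrm{polylog}.$$

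*Then w.h.p.*
$$\Psi(t_2)\le n^\gamma\exp\Big(\alpha\int_{t_1}^{t_2}(\lceil t\rceil-t)^{-1/2}\,dt\Big)\big(\Psi(t_1)+|Z|+L\big).$$

*Proof.* Reveal $\xi$ and the variables $U_e$ of the boundary edges at the outset. Reveal each other $U_e$ when $e$ is tested. At time $t=j+1-x$, with $0<x<1$, call an interior edge *pending* if $w_e=j$ and it is untested. Each pending edge has $U_e>1-x$ and is tested at rate $1/x$.

Let $W$ start at $\Psi(t_1)+C\lambda|Z|\log n$. Increase it by $h(e)(\psi(p)+\psi(q))$ whenever an interior edge $e=pq$ is tested, with $\psi$ evaluated just before the test. Stop $W$ as soon as (i) fails, or (ii) fails for the pending edges, or an edge is still pending at $x=n^{-3}$. This is a stopping time, and w.h.p. it does not occur. Before it, Lemma 4 gives $\Psi\le W$.

The function $\psi$ vanishes on regions of a single color. Split every other region into its connected monochrome components. Each component contains an endpoint of a boundary edge, so there are at most $2L$ of them. On each, $\psi$ is constant and at most $dg^2$. By (ii), the drift of $W$ is at most
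$$\frac1x\Big[\Big(\alpha\sqrt x+\frac1{\log n}\Big)W+L\cdot\mathrm{polylog}\Big].$$
There are at most $2M+1$ values of $j$, and $\int_{n^{-3}}^1dx/x=3\log n$. Grönwall's inequality, applied conditionally on the past at $t_1$, bounds the mean of $W(t_2)$ by the claimed expression with polylog in place of $n^\gamma$. Markov's inequality finishes the proof. □

### 4.2. The critical window

Let $t_\pm=t_c\pm\varepsilon$, where $\varepsilon\le\varepsilon_0/2$ is a constant chosen in Lemma 6. The *window* is $[t_-,t_+]$, and a *window edge* is an edge with $T_e$ in it. Call the clusters of $G_{t_-}$ *blocks*. They have size $O(\log n)$ by Theorem 3 and Lemma 2.

Let $Z_0$ be the union of the blocks that are not free. Then $|Z_0|=O(L\log n)$. By (P), all other blocks are regions at time $t_-$, so $\Psi(t_-)\le C|Z_0|$.

**Lemma 6.** *For a suitable $\varepsilon$, $\Phi(t_+)$ is small.*

*Proof.* In this proof the constants $C$ do not depend on $\varepsilon$ or on the constant $\kappa$ below.

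Let $S$ be a union of blocks that is connected in $G_{t_+}$, and let $\omega(S)$ be the number of window edges touching it. Retain each window edge with probability $1/2$ and add the retained edges to $G_{t_-}$. Then $S$ is a cluster with probability at least $2^{-\omega(S)}$. Hence $\sum_{S\ni p}2^{-\omega(S)}\le1$ for each pixel $p$.

We may therefore apply (3) to all these $S$, with $y=\omega(S)+3\log n$. A window edge has $U_e$ in a fixed set of measure at most $2\varepsilon$, so (2) bounds $\omega(S)$. We obtain
$$\|\xi(S)\|\le C\big(\varepsilon^{1/4}|S|+\sqrt{|S|\log n}\big).$$

Put $K=\kappa\log n$. Let $R$ be a region in the window that is not $(Z_0,K)$-tainted, and put $z=|R\cap Z_0|<|R|/K$. If $|R|<K$, then $z=0$, so $R$ has one color and touches no boundary edge.

If $|R|\ge K$, note that $R\setminus Z_0$ is a disjoint union of at most $1+4z$ sets $S$ as above. By Cauchy–Schwarz and (1),
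$$\frac{\|\xi(R)\|}{|R|}+b(R)\le C\varepsilon^{1/4}+C\kappa^{-1/2}+\frac MK+\beta_n .$$
This is at most $\eta/2$ for large $\kappa$ and small $\varepsilon$. Two such regions can then merge only if their true averages are within $\eta$.

Thus (i) of Lemma 5 holds with $Z=Z_0$ and $\lambda=h=K$. By (2), (ii) holds with $\alpha=CK$. The exponential factor is at most $\exp(C\kappa\sqrt\varepsilon\log n)$. With $\kappa$ fixed, decrease $\varepsilon$ until this is at most $n^\gamma$. □

Lemma 6 limits mixing. We must also limit the merges that are wrongly refused.

Define *$k$-cells* as follows. Start from the blocks and process the window edges in order of $T_e$. At each edge, unite the two cells if one of them has fewer than $k$ pixels. A $k$-cell with fewer than $k$ pixels at time $t$ is a whole cluster of $G_t$.

Cells are measurable for the $\sigma$-fields of Lemma 3 associated with the window. As in Theorem 1, for the $O(\log\log n)$ values of $k$ used below, every cell $S$ satisfies
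$$\|\xi(S)\|\le C_0\sqrt{|S|\log n}. \tag{6}$$

Call $p$ *$k$-good* if, throughout the window,
$$\mathrm{err}(p)\le\frac{\tau}{2\sqrt{\min(|R(p)|,k)}}.$$

**Lemma 7.** *There are a polylog integer $H\ge(\log n)^{36+3B}$ and a small set $D\supset Z_0$ with these properties. The set $D$ is a union of $H$-cells at time $t_+$. Every $H$-cell outside $D$ lies in one region at time $t_+$. Every pixel outside $D$ is $H$-good.*

*Proof.* We first show that $k$-cells have polylog size when $k$ is polylog. A cell of size at least $k$ has a core, which is a block or the union of two cells smaller than $k$. Afterwards it absorbs only cells smaller than $k$. Each of its pixels is therefore linked to the core by a chain of window edges with decreasing times, consecutive edges being within distance $k$.

There are at most $2n(Ck^2)^m$ candidate chains of length $m$. Given $\xi$, at least half the edges of a chain in the window share one value of $w_e$. So the probability of the required order is at most $1/\lceil m/2\rceil!$. W.h.p. all chains have length $O(k^4+\log n)$, which proves the size bound.

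Put $k_0=\lfloor(\tau/2g)^2\rfloor$ and $k_i=4^ik_0$. Every pixel is $k_0$-good, since $\mathrm{err}\le g$. Let $D_0$ consist of $Z_0$ and the minority pixels at time $t_+$. It is small by Lemma 6 and (4).

Suppose that $D_i\supset D_0$ and that all pixels outside $D_i$ are $k$-good, where $k=k_i$. Let $D_i^+$ be the union of the $k$-cells at time $t_+$ that meet $D_i$.

We claim that, at every time in the window, each $k$-cell outside $D_i^+$ lies in one region. At $t_-$ this is (P). When two such cells unite, one has size $r<k$. It is a free cluster, and hence a region. The edge is interior and its endpoints are $k$-good. Their two errors sum to at most $b(R)+b(R')$ if both regions have size at most $k$, and to at most $\tau/\sqrt r$ otherwise. So the merge is accepted, and the claim follows by induction.

Set $D_{i+1}=(D_i^+)^{\lambda}$ with $\lambda=k$, the stage being the window. Take $p\notin D_{i+1}$ and let $R=R(p)$ at some time in the window. By the claim, $R\setminus D_i^+$ is a union of current $k$-cells. All its pixels have color $\theta_p$, since $D_0$ contains the minority pixels at $t_+$.

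If one of these cells is smaller than $k$, it equals $R$, and (P) bounds the error. Otherwise (6) gives
$$\mathrm{err}(p)\le\frac{\tau}{8\sqrt k}+\frac gk\le\frac{\tau}{2\sqrt{4k}} .$$
In both cases $p$ is $k_{i+1}$-good.

By the size bound and (5), $|D_{i+1}|\le\mathrm{polylog}\cdot|D_i|$. Stop at the first $k_i\ge(\log n)^{36+3B}$, and take $H=k_i$ and $D=D_i^+$. There are $O(\log\log n)$ steps, so the total factor is $n^{o(1)}$. □

### 4.3. After the window

By Theorem 3 and Lemma 2, the dual clusters of $G_{t_+}$ near $I$ have size $O(\log n)$. So $G_{t_+}$ has a cluster $\Gamma$ crossing $I$ from left to right. Call the grid-connected components of $I\setminus\Gamma$ *holes*.

The edges of $I$ leaving a hole correspond to an open dual path or circuit, of some length $\ell=O(\log n)$. By the isoperimetric inequality in a square, the hole or its complement has at most $\ell^2$ pixels. The complement contains $\Gamma$, so it is the hole that does. Thus holes have $O(\log^2n)$ pixels.

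Call a hole *big* if it has at least $(C_1\log\log n)^2$ pixels. For a large constant $C_1$ and every connected $S$,
$$\text{the big holes within distance 1 of }S\text{ have total size at most }|S|/H+C\log^2n. \tag{7}$$
This is clear if $S$ lies in one hole. Otherwise the boundary of each such hole touches $S$. Distinct holes have disjoint boundaries, so a dual cluster of size $m$ bounds holes of total size at most $Cm^2\le Cm\log n$. Now apply Lemma 2 with $k$ of order $C_1\log\log n$.

For $t\ge t_+$, let $\Gamma_t$ be the cluster of $G_t$ containing $\Gamma$. Every other cluster lies in a hole. Give each pixel of $\Gamma_t$ an *anchor* in $\Gamma$ as follows. Pixels of $\Gamma$ are their own anchors. When a cluster joins $\Gamma_t$ through an edge with endpoint $p\in\Gamma_t$, its pixels receive the anchor of $p$. The anchors in a hole are adjacent to that hole, and depend only on the times of the edges touching it.

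For $S\subset\Gamma$, let $S_t$ be the set of pixels of $\Gamma_t$ whose anchor is in $S$.

**Lemma 8.** *For every $H$-cell $S\subset\Gamma$ at time $t_+$ and every $t\ge t_+$, we have $\|\xi(S_t)\|\le\sqrt{|S|}\,\log^5n$.*

*Proof.* Fix a channel $a$ and condition on the $\sigma$-field of Lemma 3 for the window. This fixes $\Gamma$, the holes and the cells. The variable $\xi^a(S_t)$ is a function of the independent signs.

Reversing all signs preserves every $T_e$ and negates $\xi^a(S_t)$, so its conditional mean is zero. Changing the sign of one locked cluster affects only that cluster and the holes within distance 1 of it. It thus changes the sum by $O(\log^3n)$. Only $O(|S|\log^2n)$ signs matter.

McDiarmid's inequality [17] bounds the failure probability by $2e^{-c\log^2n}$. There are at most $n$ cells, and it suffices to consider $t_+$ and the $O(n)$ times $j+U_e$ with $0\le j\le 2M$. □

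Let $Z$ be the set of pixels within distance $C\log^2n$ of $D$. Take $C$ large enough that $Z$ contains every hole within distance 1 of $D$, together with the neighbors of that hole. The set $Z$ is small.

**Lemma 9.** *At any time after $t_+$, a region $R$ that meets $\Gamma$ and is not $(Z,H)$-tainted satisfies $|R|\ge H$ and $\|\xi(R)\|\le H^{-1/3}|R|$.*

*Proof.* If $R$ meets $D$, then $|R|>H$ because $R$ is not tainted. Otherwise $R$ contains an $H$-cell of $\Gamma$, by Lemma 7. Such a cell has at least $H$ pixels, since a smaller one would be a whole cluster.

Call a hole *regular* if it is not big and not within distance 1 of $D$. A cluster of $G_t$ inside a regular hole is free, so it is a region. Its radius is at least $\tau/(C_1\log\log n)>2g$, so the test that joins it to $\Gamma_t$ is accepted. By induction, each pixel of a regular hole either lies in a region contained in that hole, or lies in the region of its anchor.

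Let $R^\circ$ be the union of the sets $S_t$ over the $H$-cells $S\subset(R\cap\Gamma)\setminus D$. By the last paragraph and Lemma 7, $R$ and $R^\circ$ differ only in $R\cap D$ and in irregular holes within distance 1 of $R$.

Among these holes, the big ones are controlled by (7). Each of the others contains or is adjacent to a pixel of $R\cap Z$, so there are at most $4|R|/H$ of them. Hence $|R\,\triangle\,R^\circ|\le C|R|\log^2n/H$. Lemma 8 now gives
$$\frac{\|\xi(R)\|}{|R|}\le\frac{\log^5n}{\sqrt H}+\frac{C\log^2n}H\le H^{-1/3}. \qquad\square$$

### 4.4. Proof of Theorem 2

**Part (b).** Apply Lemma 5 from $t_+$ to the end of the run, with the set $Z$ above and $\lambda=H$. Let $h(e)$ be the size of the hole touching $e$, or zero if there is none.

Consider a merge of two untainted regions. If both meet $\Gamma$, Lemma 9 and (1) show that their true averages differ by $o(1)$. Otherwise one of them lies in a hole. It has fewer than $H$ pixels, so it misses $Z$. It therefore has one color and touches no boundary edge. This verifies (i).

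For (ii), use (2) for the holes that are not big. This gives $\alpha=O((\log\log n)^2)$. By (7), the big holes contribute at most
$$C\log^2n\,\big(|S|/H+\log^2n\big)\le|S|/\log n+\mathrm{polylog}.$$
The exponential factor in Lemma 5 is $n^{o(1)}$, so the final $\Phi$ is small. Since $n\,\mathrm{Err}\le2g\sum_Rm(R)$, inequality (4) proves (b).

**Part (a).** Let $Z_1$ consist of $Z$ and the minority pixels of the output. Let $Z_2=Z_1^{\lambda}$ with $\lambda=H$, for the stage after $t_+$. Let $Z_3$ be the $C\log^2n$-neighborhood of $Z_2$. All three sets are small.

If $p\notin Z_2$ and $R(p)$ meets $\Gamma$, then Lemma 9 gives
$$|R(p)|\ge H,\qquad\mathrm{err}(p)\le H^{-1/3}+g/H\le2H^{-1/3}. \tag{8}$$

Consider a hole containing a pixel outside $Z_3$. The hole and its neighbors miss $Z_2$. We show by induction that all its pixels in $\Gamma_t$ lie in regions meeting $\Gamma$. When a cluster $S$ of the hole joins $\Gamma_t$, it is a free cluster, and the other endpoint of the edge satisfies (8). As $|S|=O(\log^2n)$, the two errors sum to at most
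$$\frac{\tau}{8\sqrt{|S|}}+2H^{-1/3}\le b(S).$$
So the merge is accepted.

After $t_+$, then, every pixel outside $Z_3$ either lies in a free cluster or satisfies (8). At the end $\Gamma_t=I$, so (8) holds. This proves (a).

**Part (c).** With the floor on $b$, every pixel outside $Z_3$ has $\mathrm{err}(p)\le b(R(p))$ at all times. This follows from (P) before the window, from $H$-goodness during it, and from (P) and (8) afterwards. An edge between two such pixels is interior, so it is never refused. The number $\ell$ of edges between distinct regions is thus at most $4|Z_3|$.

Finally,
$$\sum_p|\overline{R(p)}-\theta_p|_2^2=\Phi+\sum_R\frac{|\xi(R)|_2^2}{|R|}.$$
Take one channel and a fixed partition with $r$ parts. By Hoeffding's lemma,
$$\mathbb E\exp\Big(\sum_R\frac{\xi^a(R)^2}{4M^2|R|}\Big)\le2^{r/2}.$$
At most $(2n)^\ell$ partitions into connected regions have $\ell$ separating edges, and they have $r\le\ell+1$. A union bound shows that, w.h.p., the noise term is $O((\ell+1)\log n)$ for all of them. This proves (c). □

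## 5. Color Images and Ordering

### 5.1. The spectral condition

Let $x,y$ be independent with law $\nu$, and put
$$s_j=\mathbb P(|x|+|y|\le j),\qquad r_j=\mathbb P\big(\big||x|-|y|\big|\le j<|x|+|y|\big).$$
The norm $\lambda_j$ is attained on even functions. On these, its kernel equals $1$ on the first event, $1/2$ on the second, and $0$ elsewhere. Hilbert–Schmidt bounds give
$$\chi_j\le\sqrt{r_j},\qquad\lambda_j^2\le s_j+r_j/4. \tag{9}$$

**Five or more channels.** Here
$$\rho\le\max_{0\le r\le1}\sqrt r\,(1-3r/4)^2<1/3,$$
the maximum being at $r=4/15$. So (N) holds for every law $\nu$ of Section 2.

**RGB with geometric noise.** Let $\nu(x)\propto e^{-|x|/\sigma}$ for $|x|\le\sigma^2$, with $\sigma$ an integer. As $\sigma\to\infty$, the bound on $\rho$ from (9) tends to
$$\max_{y\ge0}\ \sqrt{ye^{-y}}\,\big(1-(1+3y/4)e^{-y}\big)<0.35 .$$
So (N) holds for all large $\sigma$. This includes noise that is arbitrarily large relative to a contrast of one level.

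**RGB with binomial noise.** In [1] each channel is a sum of $Q$ independent variables, and $Q=32$ throughout the experiments. Take $\nu=\mathrm{Bin}(32,1/2)-16$. The probabilities of $|x|=0,\dots,7$ are, to five places,
$$.13995,\ .26344,\ .21953,\ .16176,\ .10514,\ .06008,\ .03004,\ .01306 .$$
We obtain these upper bounds:

| $j$ | $\le2$ | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| $\lambda_j^2$ | .346 | .502 | .644 | .762 | .851 | 1 |
| $\chi_j$ | 1 | .683 | .572 | .468 | .432 | .342 |

All entries except $\chi_4$ and $\chi_5$ follow from (9) or are trivial; for $j\ge7$ use $r_j\le1-s_7$. For the two exceptions, use Schur's test: a symmetric nonnegative kernel $K$ has norm at most $\max Kf/f$ for positive $f$. Here the row $x=0$ vanishes and can be dropped.

* For $j=4$, take $f=\min(3|x|,10)$. The ratios at $|x|=1,2,3$ are at most $.551,.569,.540$. For $|x|\ge4$ they are at most $\mathbb Ef/10<.572$.
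* For $j=5$, take $f=\min(2|x|,9)$. The ratios at $|x|=1,\dots,4$ are at most $.406,.443,.465,.460$. For $|x|\ge5$ they are at most $\mathbb Ef/9<.468$.

Thus $\rho\le.369<1/2.68$.

### 5.2. Proof of Theorem 3

We work on $\mathbb Z^2$. The model is ergodic and has the symmetries of the lattice. We do not assume positive association.

Let $t=j+u\in(0,2M+1)$, with $j$ an integer and $0<u<1$. Then $G_t$ is a function of the independent, finitely valued variables $\xi_p$ and $\mathbf 1\{U_e\le u\}$. The constants below are locally uniform in such $t$.

**Influences.** Call $e$ *tied* if $w_e=j$. Let $\mathcal A$ be a monotone event on finitely many edges, and put $\pi_e=\mathbb P(e\text{ is tied and pivotal})$. Then $|\frac d{dt}\mathbb P_t(\mathcal A)|=\sum_e\pi_e$.

Let $\mathrm{Inf}_i$ be the probability that resampling variable $i$ changes the outcome of $\mathcal A$. We claim that
$$\mathrm{Inf}_i\le C\sum_{e\text{ at }i}\pi_e . \tag{10}$$
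This is clear for the edge variables. A change of $\xi_p$ can be made in unit steps. An edge that changes state in one step is tied either before or after that step. Switch the edges of the first kind one at a time through their variables $U_e$, using the old $\xi_p$. Then switch those of the second kind, using the new $\xi_p$. If the outcome changes, one of these switches is at a tied pivotal edge. Only boundedly many variables were altered, so (10) follows.

**Decay in the absence of percolation.** Let $f_r(t)$ be the probability that the origin is connected to distance $r$. The OSSS inequality [18] states that $\mathrm{Var}(\mathbf 1_{\mathcal A})\le\sum_i\delta_i\mathrm{Inf}_i$, where $\delta_i$ is the probability that an algorithm determining $\mathcal A$ reads variable $i$.

As in [12], explore the clusters meeting the boundary of the box of radius $k$, with $k$ uniform in $\{1,\dots,r\}$. A variable is read only if a vertex within distance 2 of it is connected to that boundary. So $\delta_i\le Cr^{-1}\sum_{k<r}f_k$. Since $1-f_r\ge c$, inequality (10) gives
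$$f_r'\ge\frac{c\,r\,f_r}{\sum_{k<r}f_k}.$$
By [12, Lemma 3.1], bounded increasing functions that satisfy this inequality on an interval, and tend to zero there as $r\to\infty$, decay exponentially in its interior. Hence absence of percolation at time $t$ implies exponential decay at every earlier time. The same argument applies to the dual, with time reversed.

Let $t_c$ be the infimum of the times at which $G_t$ percolates. It remains to exclude a compact interval $J$, of positive length and containing no integer, on which both $G_t$ and its dual percolate. Suppose that $J$ exists.

**Step 1: for $t\in J$, the infinite cluster of $G_t$ is unique and has at most two ends.** In every translation-invariant percolation on $\mathbb Z^2$, all clusters have at most two ends ([19]; [20, Exercise 7.24]).

Any given box can be opened, without closing an edge of an infinite cluster, by changing finitely many variables. If $j\ge1$, clip each coordinate of $\xi_p$ to $[-m_p,m_p]$, where $m_p$ is the distance from $p$ to the box. This replaces $w_e$ by at most $\max(w_e,1)$. Then set $U_e\le u$ on the edges of the box and on all affected edges.

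If $j=0$, then $\xi$ is constant on clusters. A nonzero value has probability at most $1/2$, which is below the site percolation threshold [21]. So infinite clusters carry the value 0. Set $\xi=0$ and $U_e\le u$ in the box.

The number of infinite clusters is almost surely constant. If it were two, opening a box would give one cluster with positive probability. If it were at least three, opening a box would give three ends. So it is one.

**Step 2: for $t\in J$, no infinite primal or dual path avoids a quadrant.** Otherwise such a path exists almost surely, by ergodicity. Its continuously tracked angle about the origin is bounded. A connected set that lies outside a large disc and does not cross this path is trapped between two consecutive lifts of the path to the universal cover. It therefore also has bounded angle. Since the dual percolates, in either case there is an infinite dual path of bounded angle.

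Each end of the primal cluster is represented by an infinite component outside a large disc. That component carries a bounded continuous branch of the angle. Take its limit superior at infinity, modulo $2\pi$. The result does not depend on the large disc or on the origin.

We obtain a translation-invariant set of one or two points on the circle. By ergodicity it is deterministic, and so it is invariant under a quarter turn. This is impossible.

**Step 3: contradiction.** Let $Q_r=[-r-\frac14,r+\frac14]^2$, and divide its boundary into eight half-sides. For $r'\ge3r$, let $\mathcal A_{r,r'}$ be the event that a given half-side is joined to $\partial Q_{r'}$ by an open primal curve in the annulus between the squares. For each $t\in J$, we claim that $\max_e\pi_e\to0$ as $r\to\infty$, uniformly in $r'$.

First let $e$ be farther than $\ell+2$ from the boundary of the annulus. We have $\pi_e\le C\,\mathbb P(e\text{ is closed and pivotal})$. On this event, both endpoints of $e$ are connected to distance $\ell$, but not to each other within that distance. By uniqueness, its probability tends to zero as $\ell\to\infty$.

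For the other edges, pivotality requires an open path to distance $r/2$ that avoids a quadrant whose corner is within distance $O(\ell)$ of $e$. For fixed $\ell$, Step 2 makes this probability tend to zero as $r\to\infty$. The claim follows.

The claim also holds for the dual event. Near the boundary the argument is the same. In the bulk, the two endpoints of a closed pivotal edge are locally separated by the dual path. Both are connected to distance $\ell$, since otherwise a dual circuit would provide a detour.

On a product of finite spaces with atom probabilities bounded below, Talagrand's inequality [22] gives
$$\sum_i\mathrm{Inf}_i\ge c\,\mathrm{Var}(\mathbf 1_{\mathcal A})\,\log\big(1/\max_i\mathrm{Inf}_i\big).$$
By (10) and Fatou's lemma, the logit of $\mathbb P_t(\mathcal A_{r,r'})$ increases over the first half of $J$ by an amount that tends to infinity with $r$, uniformly in $r'$.

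At the left endpoint of $J$, percolation and symmetry give $\mathbb P_t(\mathcal A_{r,r'})\ge1/9$ for large $r$. So at the midpoint, each half-side is joined to infinity outside $Q_r$ with probability tending to one. Starting from the right endpoint gives the same conclusion for the dual.

With positive probability, the eight half-sides therefore emit primal and dual infinite paths alternately. This produces four distinct infinite primal components outside $Q_r$, contradicting Step 1. □

## 6. Further Results

### 6.1. Handling Occlusions

Section 6.2 of [1] adds a second pass. It goes through all pairs of regions found by PSIS, adjacent or not, and tests the current regions that contain them.

**Theorem 4.** *Under the assumptions of Theorem 2(c), perform the second pass in any order. W.h.p. there is a set of at most $Ln^\gamma$ pixels outside which two pixels share a region if and only if they have the same true color.*

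*Proof.* Let $Z'$ be the union of the first-pass regions contained in $Z_3$. By Section 4.4 and Lemma 9, every other first-pass region has size at least $H$ and noise average at most $H^{-1/3}$ in norm.

A second-pass region that is not $(Z',H)$-tainted thus has size at least $H$ and noise average at most $H^{-1/3}+M/H$. Parts 1 and 3 of Lemma 4 cover all merges, so $\Phi$ remains small.

Let $Z''$ consist of $Z_3$ and the minority pixels at the end of the second pass. Outside the small set $(Z'')^{\lambda}$, with $\lambda=H$, every pixel has $\mathrm{err}\le2H^{-1/3}\le(\log n)^{-B}$ throughout this pass. If two such pixels have the same color, their regions merge at the latest when their first-pass regions are tested. If their colors differ, they cannot share a region, since $4H^{-1/3}<\Delta$. □

### 6.2. Handling General Noise

Symmetry, integer values and (N) were needed because the order depends on the noise. They can be dropped for the random-order algorithm used in [23].

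**Theorem 5.** *Let $d\ge1$. Keep the assumptions on the scene, and let the $\xi_p$ be independent, centered and bounded by $M$, with otherwise arbitrary and possibly different laws. Test the edges in a uniformly random order, with a radius satisfying (1) and $A\ge A_0(M,d)$. Then conclusions (a) and (b) of Theorem 2 hold. With the floor $b\ge(\log n)^{-B}$, so do (c) and Theorem 4.*

*Proof.* Put $w_e=0$ and $T_e=U_e$. Then $G_t$ is Bernoulli percolation, for which Theorem 3 holds with $t_c=1/2$ [21]. Clusters, cells and the sets $S_t$ are functions of $U$ alone. Hoeffding's inequality, conditionally on $U$, gives (3), Theorem 1 and Lemma 8. The rest of the proof is unchanged. □

The order does matter. In a row-by-row scan, every test between distinct regions involves a single pixel, whose radius exceeds $2g$ for large $n$. The output is then one region, whatever the scene.

These results have limits. They are asymptotic, with a fixed color separation and a constant $A_0$ that we have not optimized. For the sorted order, they do not cover stable tie-breaking, asymmetric noise, or laws that fail (N), which leaves the general grey-level case open. Without the floor on $b$, Theorem 2 gives accurate regions larger than any power of $\log n$, but does not exclude that an object is split into many of them.
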